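# The Global Minimum of the Bethe Free Energy Function on Random Graph Covers: Bayesian Inference and Decoding up to the MAP Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

When the sum-product algorithm (SPA) has several fixed points, one usually prefers the one with the smallest Bethe free energy. We ask whether the global minimum of the Bethe free energy function gives the correct answer. The setting is Bayesian inference on large random covers of a fixed factor graph with finite alphabets.

For regular protograph LDPC codes of positive design rate and variable degree at least three, we show that, strictly below the maximum a posteriori (MAP) threshold, the transmitted codeword is with high probability the unique global minimizer. Above the threshold this fails. For general models, the Bethe partition function exceeds the true one by at most a subexponential factor. The two agree up to such a factor if the channels are positive and the constraints satisfy a flexibility condition that covers positive local functions and LDPC codes. If moreover the base graph has a unique Bethe minimizer, then, for almost every erasure rate of the observations, every global minimizer gives the posterior marginals, on average, at the nodes observed through full-rank channels. None of these results assumes convexity, correlation decay, or uniqueness of the SPA fixed point.

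## I. Introduction

The SPA approximates the marginals and the partition function of a factor graph. Its relation to the Bethe free energy function rests on the following results.

1) Yedidia *et al.* [1] identified interior stationary points of this function with SPA fixed points. For positive local functions, this covers all local minima.
2) Heskes [2] related stable fixed points to local minima and introduced a minimax dual.
3) Huang and Vontobel [3] used this dual to treat global minima on the boundary of the domain. In [3, Sec. VI] they considered a $(3,4)$-regular code of length four with an error-free received word. They gave a condition on the channel under which the global minimum lies exactly at the codeword.

These results leave open whether the global minimum is worth finding. The Bethe free energy function of a large graph can have exponentially many stationary points, and most points of its domain are not the marginals of any distribution. A spurious point could therefore lie below the one that describes the posterior. That this does not happen in Bayesian inference is a working assumption of the cavity method [4]. In coding theory, it is a question about the performance of symbolwise graph-cover decoding, which outputs the global minimizer [5].

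The closest rigorous results that we know are the following.

1) Coja-Oghlan *et al.* [6] expressed the mutual information of sparse planted models through a Bethe functional of *message distributions*, under a convexity hypothesis. For conditional entropies of codes, see [7], [8]. These works do not locate the global minimum for a given instance.
2) Koehler [9] showed that a suitably initialized SPA finds the global minimum for ferromagnetic Ising models.
3) For the dense $\mathbb Z_2$-synchronization model, Fan *et al.* [10] showed that the global minimizer of the TAP free energy is Bayes-optimal at large signal-to-noise ratio. Celentano *et al.* [11] obtained a Bayes-optimal *local* minimizer down to the threshold.

### A. Outline of Results

All results concern random $M$-covers of a fixed graph as $M\to\infty$, with data generated by the model that is used for inference (Definition 2).

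1) For $(l,k)$-regular protograph codes with $3\le l<k$, global minimization of the Bethe free energy function has the same threshold as MAP decoding (Theorem 17 and Corollary 18). Below the threshold the minimizer is exactly the transmitted codeword. This determines the range of the phenomenon found in [3, Sec. VI] for long random codes and noisy received words.
2) In every such model, $\log Z_{\mathrm B}\le\log Z+o(M)$ with high probability. For flexible constraints and positive channels, $\log Z_{\mathrm B}=\log Z+o(M)$ (Theorem 19).
3) Assume in addition that the base graph has a unique Bethe minimizer, and that some nodes are observed through full-rank channels with erasures. For almost every erasure rate, the minimizing beliefs at these nodes are, on average, asymptotically the posterior marginals (Theorem 21).

We do not claim that the SPA, or any efficient algorithm, finds the global minimum.

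The main tool is Theorem 10, which bounds the number of covers that carry beliefs of large Bethe entropy. Its proof draws on several known ideas:

- counting labeled covers [5], and Bowen's $f$-invariant [12];
- adding noise to a labeling before counting, as done by Backhausz and Szegedy [13];
- entropy along an invariant random order [14], [15].

Our order is given by a random walk on the universal cover. It is modeled on the decoding wave of spatially coupled codes [16].

Section II defines the ensembles. Section III develops the entropy inequalities, and Section IV applies them to the ensembles. Sections V and VI treat LDPC codes and general factor graphs, respectively. Longer proofs are in the appendices.

### B. Basic Notations and Definitions

Logarithms are natural. We write $H$ for entropy, $I$ for mutual information, and $|\cdot|$ for the Euclidean norm of a vector or the size of a set. PMF stands for probability mass function, and "w.h.p." means with probability tending to one as $M\to\infty$.

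## II. Standard Normal Factor Graphs and Their Random Covers

**Definition 1.** A standard normal factor graph (S-NFG) $\mathsf N$ has a finite set $\mathcal F$ of function nodes and a finite set $\mathcal E$ of edges. Each edge $e$ joins two distinct nodes and has a finite alphabet $\mathcal X_e$. Each node $f$ carries a nonnegative function of the variables on its incident edges $\partial f$, with support $\mathcal X_f$. The product of these functions is $g$, and $Z(\mathsf N)=\sum_xg(x)$.

A *site* is a node or an edge. For numbers $a_v$ indexed by sites, put
$$\sum\nolimits^{\pm}_v a_v=\sum_{f\in\mathcal F}a_f-\sum_{e\in\mathcal E}a_e .$$
A *belief* $\beta$ consists of PMFs $\beta_v$ on $\mathcal X_v$ such that $\beta_e$ is the marginal of $\beta_f$ whenever $e\in\partial f$. The Bethe free energy function and the Bethe partition function are
$$F_{\mathrm B}(\beta)=-\sum\nolimits_v^\pm H(\beta_v)-\sum_f\sum_{x_f}\beta_f(x_f)\log f(x_f),\qquad Z_{\mathrm B}(\mathsf N)=e^{-\min F_{\mathrm B}}.$$

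We fix a connected *base* S-NFG $\mathsf N$ with $Z(\mathsf N)>0$ and put $\Lambda=\log Z_{\mathrm B}(\mathsf N)$. Each base node $f$ has a channel $W_f(y|x_f)$ with a finite output alphabet. An unobserved node has a channel with a single output.

An $M$-cover is given by a family $\sigma$ of permutations of $\{1,\dots,M\}$, one for each base edge. Given outputs $y$ at all nodes of the cover, let $\mathsf N_{\sigma,y}$ be the cover with local functions $f(x_f)W_f(y_f|x_f)$. Its global function is $g_{\sigma,y}$.

By [5], the number of pairs $(\sigma,x)$ in which $x$ has empirical PMF $\beta_v$ over the copies of each site $v$ is
$$(M!)^{|\mathcal E|}\,\frac{\prod_f\binom{M}{M\beta_f}}{\prod_e\binom{M}{M\beta_e}}=(M!)^{|\mathcal E|}\exp\Big(M\sum\nolimits^\pm_vH(\beta_v)+O(\log M)\Big).\tag{1}$$

**Definition 2.** A *Bayesian ensemble* is a sequence of random triples $(\sigma,X,Y)$ with
$$\Pr(\sigma,x,y)=c_M(\sigma)\,g_{\sigma,y}(x),\qquad \max_\sigma c_M(\sigma)\le (M!)^{-|\mathcal E|}e^{-M\Lambda+o(M)}.$$
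We write $Z$ and $Z_{\mathrm B}$ for the two partition functions of $\mathsf N_{\sigma,Y}$. The posterior PMF of $X$ is $g_{\sigma,Y}/Z$.

**Example 3.**

1) In the *planted* ensemble, $c_M$ is constant. The required bound follows from (1): approximate a minimizer by a rational belief, and pad with copies of a valid configuration to reach every large $M$.

2) In the *$(l,k)$-regular LDPC ensemble*, with $3\le l<k$, the base graph is bipartite. It has $n_0$ binary equality nodes of degree $l$, each observed through a channel $W$, and unobserved parity-check nodes of degree $k$. The cover is uniform, and $X$ is a uniform codeword of length $n=n_0M$.

   Any $k-1$ bits at a check determine the last one. Shearer's inequality therefore gives $H(\beta_a)\le\frac{k-1}k\sum_{e\in\partial a}H(\beta_e)$ at each check $a$, and so
   $$\sum\nolimits_v^\pm H(\beta_v)\le(1-l/k)\sum_iH(\beta_i),$$
   where $i$ runs over the equality nodes. Hence the uniform belief is the unique minimizer for $\mathsf N$, and $\Lambda=n_0(1-l/k)\log2$. Every cover has at least $e^{M\Lambda}$ codewords, so the ensemble is Bayesian.

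**Definition 4.** The S-NFG $\mathsf N$ is *flexible* if there are a belief $\pi$, a number $c>0$, and a set $\mathcal F_0\subseteq\mathcal F$ meeting every edge, with the following property. For $f\in\mathcal F_0$, every family of real vectors $(m_e)_{e\in\partial f}$ with entry sums one and $\|m_e-\pi_e\|_\infty\le c$ is the family of marginals of a PMF on $\mathcal X_f$.

Taking uniform $\pi_e$ shows that the following are flexible: S-NFGs with positive local functions, factor graphs whose positive factors are joined through equality nodes, and the LDPC graphs above.

## III. The Bethe Entropy on the Universal Cover

### A. Processes and Belief Fields

Let $\mathbb T$ be the universal covering tree of the base graph. All processes on $\mathbb T$ are jointly invariant in law under the deck transformations. Entropies and expectations at a site thus depend only on its base site, and we sum them over base sites. Invariance also allows us to exchange the roles of two sites in a double sum (mass transport).

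**Definition 5.**

1) A *label process* $U$ consists of finite-valued variables $U_v$, where $U_e$ is a fixed function of $U_f$ for each endpoint $f$ of $e$. The edge labels may be trivial.

2) For $R\ge1$, let $B_R(f)$ be the set of nodes within distance $R$ of $f$. For $e=(f,f')$, let $B_R(e)=B_R(f)\cap B_R(f')$. Put $U_v^R=(U_w)_{w\in B_R(v)}$ and $U^0_v=U_v$, and define
$$\mathsf B_R(U)=\sum\nolimits_v^\pm H(U_v^R).$$

3) A *belief field* over given processes is a random belief $b$ on $\mathbb T$, with arbitrary finite alphabets, that is an equivariant measurable function of these processes and of independent i.i.d. node variables. Put $S(b)=\sum^\pm_v\mathbb EH(b_v)$.

4) A *sample* of $b$ is the label process that, conditionally on all these data, is the tree-indexed Markov chain with marginals $b$.

**Lemma 6.** *Let $U$ and $V$ be label processes.*

1) *We have $\sum_v^\pm H(V_v,U_v^R)\le\mathsf B_0(V,U)$. Moreover, $\mathsf B_R(U)$ decreases to a limit $\mathsf B_\infty(U)$.*
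2) *There is at most one law of $U$ with given site marginals and $\mathsf B_\infty(U)=\mathsf B_0(U)$.*
3) *If $X$ is a sample of $b$, and $b^R_v$ is the conditional PMF of $X_v^R$ given $b$, then $S(b^R)=S(b)$.*

*Proof.* See Appendix A. ∎

### B. A Random Order

**Definition 7.** Give each incident pair $(e,f)$ in $\mathbb T$ an independent variable $\Delta_{e,f}$ with density $\frac12e^{-|t|}$, independently of all processes. The equations $p_e-p_f=\Delta_{e,f}$ define *positions* $p_v$ up to a common shift. Let $D_t$ be the set of nodes with position at most $t$.

For a node process $\xi$, put $\xi_{<f}=(\xi_w:p_w<p_f)$. If $\xi$ is finite-valued, define
$$h(\xi|U)=\sum_fH(\xi_f\mid\xi_{<f},U,\Delta).$$
The *remote past* of a finite-valued or vector-valued process $\xi$ is
$$\Pi(\xi|U)=\bigcap_t\sigma(U,\xi_{D_t}).$$

Changing finitely many increments moves all positions by a bounded amount, and so does not change this intersection. Apply Kolmogorov's zero-one law to the conditional expectations of a countable dense family of random variables. It shows that, modulo null sets, $\Pi(\xi|U)$ is the same for almost all $\Delta$. We regard it as a fixed invariant sub-$\sigma$-algebra of $\sigma(U,\xi)$.

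**Lemma 8.** *Let $V$ be a label process.*

1) *For finite-valued $\xi$, $R\ge1$, and an invariant $\sigma$-algebra $\mathcal G$,*
$$\sum\nolimits_v^\pm H(\xi_v^R\mid V_v,\mathcal G)\le\sum_fH\big(\xi_f\mid(\xi_w:w\in B_R(f),\,p_w<p_f),V_f,\mathcal G,\Delta\big).$$
2) *For finite-valued or vector-valued $\xi$, and $\Pi=\Pi(\xi|U)$,*
$$\sum\nolimits_v^\pm I(V_v;\xi\mid\Pi)\ge\sum_fI(V_f;\xi_f\mid\xi_{<f},U,\Delta)\ge0.$$

*Proof.* See Appendix B. ∎

For a label process $\xi$, taking $V=U^R$ in the first item and $V=\xi^R$ in the second gives
$$\mathsf B_\infty(\xi,U)\le\mathsf B_\infty(U)+h(\xi|U),\tag{2}$$
$$\sum\nolimits_v^\pm H\big(\xi^R_v\mid\Pi(\xi|U)\big)\ge h(\xi|U),\qquad R\ge0.\tag{3}$$

### C. Counting Covers That Carry a Belief Field

The *empirical law* of a labeled $M$-cover is obtained by pulling its labels back along a uniformly chosen one of the $M$ covering maps from $\mathbb T$ over the base graph.

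**Definition 9.** For infinitely many $M$, let $\mathcal A_M$ be a nonempty set of pairs $(\sigma,u)$, where $u$ is a consistent labeling of the cover by fixed finite alphabets. Equip each pair with further node labels $t$ from a compact metric space. The family *converges* to $(U,T)$ if, for every choice of one element from each $\mathcal A_M$:

1) the empirical law of $(u,t)$ converges weakly to the law of $(U,T)$;
2) for each $r$, only $o(M)$ nodes lie on cycles of length at most $r$.

Its *rate* is $\rho=\limsup_M\frac1M\log\big(|\mathcal A_M|/(M!)^{|\mathcal E|}\big)$.

Applying (1) to the labels $u^R$ gives
$$\rho\le\mathsf B_\infty(U).\tag{4}$$
The next theorem strengthens this bound. The sample in its statement exists on the tree, but need not be realizable on the covers being counted.

**Theorem 10.** *Suppose that a family of rate $\rho$ converges to $(U,T)$. Let $b$ be a belief field over $(U,T)$, with sample $X$. Then*
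$$\rho+S(b)\le\mathsf B_\infty(X,U).$$

*Proof.* See Appendix C. ∎

## IV. The Limits of a Bayesian Ensemble

Fix a Bayesian ensemble. Let $X'$ be a second, conditionally independent draw from the posterior. Let $\beta^*$ be a global minimizer of $F_{\mathrm B}$ for $\mathsf N_{\sigma,Y}$, selected as any function of $(\sigma,X,Y)$.

**Definition 11.** A *limit* of the ensemble is given by events of probability $e^{-o(M)}$, along a subsequence, on which the following hold uniformly: the labeled covers $(\sigma,X,X',Y,\beta^*)$ converge as in Definition 9, and $\frac1M\log Z$ converges to a number $z$. We use the same letters for the limiting processes on $\mathbb T$.

Any events whose probabilities do not tend to zero contain a limit. To see this, note first that a cover with $\varepsilon M$ nodes on short cycles contains $\Omega(M)$ disjoint short cycles. There are $e^{O(M)}$ choices for their starting nodes and base walks, and in a uniform cover each closes with conditional probability $O(1/M)$. Since $\Pr(\sigma)\le e^{O(M)}(M!)^{-|\mathcal E|}$, such covers are negligible. Next, the empirical law and $\frac1M\log Z$ range over a compact metric space. Cover it by finitely many small balls and use a diagonal argument.

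To prove convergence in probability, it therefore suffices to examine all limits.

For a process $X$ and a belief field $b$ on the alphabets $\mathcal X_v$, put
$$L(X)=\sum_f\mathbb E\log\big(f(X_f)W_f(Y_f|X_f)\big),$$
and let $L(b)$ be this quantity for a sample of $b$. In every limit,
$$\tfrac1M\log Z_{\mathrm B}\to S(\beta^*)+L(\beta^*).\tag{5}$$
By Gibbs' inequality and the definition of $\Lambda$, every label process $X^1$ on these alphabets satisfies
$$\mathsf B_\infty(X^1,Y)\le\mathsf B_0(X^1,Y)\le\Lambda-L(X^1).\tag{6}$$

**Proposition 12.** *In every limit, the following hold.*

1) *Every belief field $b$ over the limiting processes, with alphabets $\mathcal X_v$, satisfies $S(b)+L(b)\le z$.*
2) *Equality holds for $\check b_v=\Pr(X_v=\cdot\mid\Pi(X|Y))$, and $z=h(X|Y)+L(X)$.*

*Proof.* The probabilities of $(\sigma,y)$, $(\sigma,x,y)$, and $(\sigma,x,x',y)$ are $c_MZ$, $c_Mg(x)$, and $c_Mg(x)g(x')/Z$, respectively, where $g=g_{\sigma,y}$. The events defining the limit have probability $e^{-o(M)}$. Their projections onto these coordinates thus have rates
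$$\rho_Y\ge\Lambda-z,\qquad\rho_{XY}\ge\Lambda-L(X),\qquad\rho_{XX'Y}\ge\Lambda+z-L(X)-L(X').\tag{7}$$
The middle bound also holds with $X'$ in place of $X$. Each element of a projection receives its further labels from an arbitrary preimage.

Let $X^1$ be a sample of $b$. Theorem 10 with $U=Y$, together with (6), gives
$$\Lambda-z+S(b)\le\mathsf B_\infty(X^1,Y)\le\Lambda-L(b).\tag{8}$$
This proves the first item. Next, (7), (4), (2), and (6) give
$$\Lambda+z-L(X)-L(X')\le\mathsf B_\infty(X,X',Y)\le\Lambda-L(X')+h(X|Y).$$
By (3), we conclude that $z\le h(X|Y)+L(X)\le S(\check b)+L(\check b)\le z$. ∎

**Assumption 13.** The Bethe free energy function of the base graph $\mathsf N$, without observations, has a unique global minimizer $\bar\beta$.

We impose this assumption for the rest of the section. Let $\mathsf P$ be the joint law of a sample of $\bar\beta$ and its channel outputs. By Lemma 6, both inequalities in (6) are equalities exactly when $(X^1,Y)\sim\mathsf P$. Thus (4) and (7) show that $(X,Y)$ and $(X',Y)$ have law $\mathsf P$ in every limit.

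Let $L_0$ and $\mathsf h=\mathsf h(W)$ be the values of $L(X)$ and $h(X|Y)$ under $\mathsf P$. Then $z=\mathsf h+L_0$ in every limit. Consequently,
$$\frac1M\log\frac{Z}{g_{\sigma,Y}(X)}\to\mathsf h\quad\text{in probability},\qquad\frac1MH(X\mid\sigma,Y)\to\mathsf h.\tag{9}$$

Call a pair of processes $(X^1,X^2)$, coupled with $Y$, *tight* if $(X^1,Y)\sim\mathsf P$, $(X^2,Y)\sim\mathsf P$, and
$$\mathsf B_\infty(X^1,X^2,Y)\ge\Lambda-L_0+\mathsf h .$$

**Proposition 14.** *In every limit, $(X,X')$ is tight. If $S(b)+L(b)\ge z$, and $X^1,X^2$ are conditionally independent samples of $b$, then $(X,X^1)$ and $(X^1,X^2)$ are tight.*

*Proof.* The first statement follows from (4) and (7). For the second, equality holds throughout (8). Hence $(X^1,Y)\sim\mathsf P$, $L(b)=L_0$, and $S(b)=\mathsf h$. Theorem 10 with $U=(X,Y)$ shows that $(X,X^1)$ is tight. The same theorem, with $U=Y$ and the field $b\otimes b$, gives $\mathsf B_\infty(X^1,X^2,Y)\ge\Lambda-z+2\mathsf h=\Lambda-L_0+\mathsf h$. ∎

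**Lemma 15.** *Let $(X^1,X^2)$ be tight. Obtain $Y'$ by passing each $Y_f$ independently through a further finite channel, and let $W'$ denote the composite channels. Then*
$$\mathsf h(W')\ge\mathsf h(W)+\sum_fI\big(Y_f;X^1,X^2,Y'\mid X_f^1,Y_f'\big).$$

*Proof.* Independence of the new noise and two applications of (2) give
$$\begin{aligned}\mathsf B_\infty(X^1,X^2,Y)+\sum_fH(Y'_f|Y_f)&=\mathsf B_\infty(X^1,X^2,Y,Y')\\&\le\mathsf B_0(X^1,Y')+\mathsf h(W')+\sum_fH(Y_f\mid X^1,X^2,Y').\end{aligned}$$
Now use tightness and the identity
$$\mathsf B_0(X^1,Y')=\Lambda-L_0+\sum_f\big(H(Y_f'|Y_f)-H(Y_f\mid X^1_f,Y_f')\big).\qquad∎$$

## V. The Analysis of Regular LDPC Codes

Consider the LDPC ensemble of Example 3, which satisfies Assumption 13. Let $W$ be any binary-input channel with a finite output alphabet and $W(\cdot|0)\ne W(\cdot|1)$. It need not be symmetric, and it may have zero entries. Let $W^\varepsilon$ be $W$ followed by erasure, to a new symbol, with probability $\varepsilon$.

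Let $\delta_X$ be the belief concentrated on the transmitted codeword. It is the belief of an SPA fixed point, in which every message is the indicator of the transmitted bit. For a belief $\beta$, let $\omega_i$ be the probability that it assigns to the wrong value of bit $i$, and put $\Omega(\beta)=\sum_i\omega_i$.

**Lemma 16.** *There is $\gamma>0$ such that w.h.p. every belief with $0<\Omega(\beta)\le\gamma n$ satisfies $F_{\mathrm B}(\beta)>F_{\mathrm B}(\delta_X)$.*

*Proof.* See Appendix D. ∎

**Theorem 17.** *Consider the $(l,k)$-regular LDPC ensemble with $3\le l<k$, and let $\mathsf h$ be the limiting conditional entropy in (9).*

1) *If $\mathsf h(W^\varepsilon)=0$ for some $\varepsilon>0$, then w.h.p. $\delta_X$ is the unique global minimizer of $F_{\mathrm B}$.*
2) *If $\mathsf h(W)>0$, then the probability of this event tends to zero.*

*Proof.* For the first item, select a minimizer $\beta^*$ with largest $\Omega$, and consider any limit. Since $\mathsf h(W)\le\mathsf h(W^\varepsilon)=0$, we have $z=L_0$. Comparing $\beta^*$ with $\delta_X$ gives $S(\beta^*)+L(\beta^*)\ge z$. By Proposition 14, a sample $X^1$ of $\beta^*$ forms a tight pair with $X$. Lemma 15 now gives
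$$0=\mathsf h(W^\varepsilon)\ge\varepsilon\sum_iI(Y_i;X_i^1\mid X_i).$$
Thus $X_i^1$ and $Y_i$ are independent given $X_i$. Since $(X_i^1,Y_i)$ has the same law as $(X_i,Y_i)$,
$$W(\cdot|x')=\sum_x\Pr(X_i=x\mid X_i^1=x')\,W(\cdot|x).$$
The two rows of $W$ differ, so $X^1_i=X_i$ almost surely. Hence $\Omega(\beta^*)/n\to0$ in probability. Lemma 16 then forces $\Omega(\beta^*)=0$ w.h.p., and $\delta_X$ is the only belief with $\Omega=0$.

For the second item, (9) shows that w.h.p. the posterior probability of $X$ is at most $e^{-M\mathsf h/2}$. Every function of $(\sigma,Y)$ therefore equals $X$ with probability tending to zero. ∎

**Corollary 18.** *For this ensemble and the binary symmetric channel, let $p_{\mathrm{MAP}}=\sup\{p\le\frac12:\mathsf h(\mathrm{BSC}(p))=0\}$. The probability that $\delta_X$ is the unique global minimizer tends to one for $p<p_{\mathrm{MAP}}$, and to zero for $p_{\mathrm{MAP}}<p<\frac12$.*

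*Proof.* If $p<p'<p_{\mathrm{MAP}}$, then for a suitable $\varepsilon>0$, replacing the erasures of $\mathrm{BSC}(p)^\varepsilon$ by fair bits yields $\mathrm{BSC}(p')$. Hence $\mathsf h(\mathrm{BSC}(p)^\varepsilon)=0$, and Theorem 17 applies. The second statement is item 2 of that theorem. ∎

## VI. The Analysis of General S-NFGs

We first determine the value of the global minimum.

**Theorem 19.** *Consider a Bayesian ensemble.*

1) *For every $\varepsilon>0$, w.h.p. $Z_{\mathrm B}\le e^{\varepsilon M}Z$.*
2) *If $\mathsf N$ is flexible and all channels have positive entries, then $\frac1M\log(Z_{\mathrm B}/Z)\to0$ in probability.*

*Proof.* The first item follows from (5) and Proposition 12. For the second, we turn the field $\check b$ of that proposition into an exactly consistent belief on the finite cover. See Appendix E. ∎

We now turn to the location of the minimum. At a first-order phase transition, two different beliefs can have nearly the same free energy. We therefore introduce a parameter and exclude exceptional values of it.

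Let $\mathcal I\subseteq\mathcal F$ be a set of nodes whose channels $W_f$ have positive entries and linearly independent rows. Erase each observation at a copy of a node in $\mathcal I$ independently with probability $\theta\in(0,1)$. Under Assumption 13, let $\mathsf h(\theta)$ be the resulting limit in (9). This function is nondecreasing, and hence differentiable almost everywhere.

**Lemma 20.** *If $\mathsf h$ is differentiable at $\theta$ and $f\in\mathcal I$, then $\Pr(X_f^1=X_f^2)$ has the same value $q_f$ for all tight pairs.*

*Proof.* See Appendix F. ∎

**Theorem 21.** *Let $\mathsf N$ be flexible and satisfy Assumption 13, and let all channels have positive entries. Let $\mathcal I$ be as above, and let $\theta\in(0,1)$ be a point at which $\mathsf h$ is differentiable. In every Bayesian ensemble for this model,*
$$\max_{\beta\in\operatorname{argmin}F_{\mathrm B}}\ \frac1M\sum_{w}\big|\beta_w-\Pr(X_w=\cdot\mid\sigma,Y)\big|^2\to0\quad\text{in probability},$$
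*where $w$ runs over all copies of the nodes in $\mathcal I$.*

*Proof.* Let $\beta^*$, a function of $(\sigma,Y)$, attain the maximum, and let $\gamma_w$ be the posterior marginal at $w$. By Theorem 19, we may restrict attention to limits with $S(\beta^*)+L(\beta^*)=z$. Fix $f\in\mathcal I$. By Proposition 14 and Lemma 20, the averages over the copies $w$ of $f$ of
$$\mathbf 1\{X_w=X'_w\},\qquad\beta_w^*(X_w),\qquad|\beta^*_w|^2$$
all converge to $q_f$ in probability. The expectations of these three quantities are $\mathbb E|\gamma_w|^2$, $\mathbb E\langle\beta^*_w,\gamma_w\rangle$, and $\mathbb E|\beta^*_w|^2$. Hence the average of $\mathbb E|\beta_w^*-\gamma_w|^2$ tends to $q_f-2q_f+q_f=0$. ∎

If all local functions are positive, the global minimizers are SPA fixed points [1]. In that case, Theorem 21 justifies selecting the fixed point with the smallest Bethe free energy.

## VII. Conclusion

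On regular protograph LDPC ensembles, the global minimum of the Bethe free energy function lies at the transmitted codeword up to the MAP threshold. For the Bayesian ensembles covered by Theorems 19 and 21, it gives the partition function to exponential order and the posterior marginals on average.

The proofs use both the randomness of the cover and the match between the model and the data. We have not determined whether large girth can replace randomness, or whether flexibility is needed in the second item of Theorem 19.

## Appendix A: Proof of Lemma 6

Let $A$ be a label process, let $e=(f,f')$ be a base edge, and let $J$ be a function of $A_f$. Consider the move that appends $J$ to $A_e$ and to $A_{f'}$ on every lift of $e$. It changes $\mathsf B_0$ by
$$H(J|A_{f'})-H(J|A_e)=-I(J;A_{f'}\mid A_e)\le0.$$
Sending $U_f^r$ across all edges in both directions, for $r=0,\dots,R-1$, turns $(V_v,U_v)$ into $(V_v,U_v^R)$. This proves item 1, with monotonicity being the case of trivial $V$.

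If $\mathsf B_\infty(U)=\mathsf B_0(U)$, then at every move $J$ and $A_{f'}$ are independent given $A_e$. The new site marginals are then determined by the old ones. This proves item 2.

For item 3, the entropy of $b_v^R$ is the signed sum of the entropies of $b$ over the nodes and edges of the subtree on $B_R(v)$. The sites $v$ whose subtree contains a given node or edge form a finite tree, which has one more node than edges. Mass transport gives the claim. The same count shows that independent node noise adds exactly its conditional entropy per node to $\mathsf B_R$. ∎

## Appendix B: Proof of Lemma 8

*Item 1.* Expand $H(\xi_v^R\mid V_v,\mathcal G)$ by the chain rule in the order of the positions. This gives $\sum_{w\in B_R(v)}a_v(w)$, where
$$a_v(w)=H\big(\xi_w\mid(\xi_u:u\in B_R(v),\,p_u<p_w),V_v,\mathcal G,\Delta\big).$$
By mass transport, we may fix $w$ and take the signed sum over $v$ in $\mathbb T$. Pair each node $f\in B_R(w)\setminus\{w\}$ with its edge $e$ toward $w$. This uses every edge with $w\in B_R(e)$ exactly once. The conditioning at $f$ includes that at $e$, so $a_f(w)\le a_e(w)$. Only $a_w(w)$ is left.

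*Item 2.* For a finite-valued variable $A$ and a set $D$ of nodes, put $J_A(D)=I(A;\xi_D\mid U)$. A *branch* $K$ is the set of nodes on one side of an edge. Define
$$\phi_A(K)=\lim_{\varepsilon\downarrow0}\frac1\varepsilon\,\mathbb E_\Delta\int_{\mathbb R}\Big(J_A\big(D_t\cup(K\cap D_{t+\varepsilon})\big)-J_A(D_t)\Big)\,dt .$$
Existence of the limit is shown below. The integral does not change under a common shift of the positions. The integrand is a conditional mutual information, so it does not increase when $A$ is replaced by a function of $A$.

Fix a site $v$ and normalize $p_v=0$. Let $K_1,\dots,K_d$ be the branches obtained by deleting $v$. Put
$$G(t_1,\dots,t_d)=\mathbb E_\Delta\, J_A\Big(\bigcup_j(K_j\cap D_{t_j})\Big).$$
If $v$ is a node, define $G^+$ in the same way with $v$ added to the set. If $v$ is an edge, put $G^+=G$.

The first increment from $v$ toward $K_j$ shifts all positions in $K_j$ and no other node positions. Hence $G$ is a bounded, coordinatewise nondecreasing function convolved with a product of Laplace densities. It follows that $G$ is continuously differentiable and $\partial_jG\ge0$. Moreover, changing $t_j$ by $\varepsilon$ changes $\partial_jG$ by a factor between $e^{-|\varepsilon|}$ and $e^{|\varepsilon|}$, because the Laplace density has this property. The same holds for $G^+$. Therefore
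$$\phi_A(K_j)=\int_{-\infty}^0\partial_jG(t,\dots,t)\,dt+\int_0^\infty\partial_jG^+(t,\dots,t)\,dt .$$
Sum over $j$ and use martingale convergence as $t\to\pm\infty$. This gives
$$I(A;\xi\mid\Pi)=\sum_j\phi_A(K_j)+G^+(\mathbf 0)-G(\mathbf 0).\tag{10}$$
The last difference is $I(A;\xi_v\mid\xi_{<v},U,\Delta)$ at a node, and zero at an edge.

Let $K_{e,f}$ be the branch separated from $f$ by $e$. It is a branch both at $e$ and at $f$, and $\phi_{V_e}(K_{e,f})\le\phi_{V_f}(K_{e,f})$. Taking $A=V_v$ in (10) and forming the signed sum proves the claim. ∎

## Appendix C: Proof of Theorem 10

The plan is to pass to a nearly optimal belief field and to count noisy observations of it. Near-optimality will make these observations predictable from their past, up to the entropy of the noise.

**Step 1: Reductions.** It suffices to prove
$$\rho+S(b)\le\mathsf B_0(X,U).\tag{11}$$
Indeed, we may apply (11) to $U^R$ and $b^R$, use Lemma 6, and let $R\to\infty$.

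Call the given field $b^0$, and discard letters that have probability zero almost surely. Both sides of (11) are continuous under mixing $b^0$ with $\mathbb Eb^0$. We may thus assume that all entries of $b^0$ are at least some $a>0$. Below, $C$ denotes constants depending only on $a$, the alphabets, and the base graph.

Let $\mathscr B$ be the class of belief fields over $(U,T)$ with entries at least $a$ and $\mathbb E[b|U]=\mathbb E[b^0|U]$. The right side of (11) is constant on $\mathscr B$. Put $S_0(b)=\sum_f\mathbb EH(b_f)$. Fix $\delta\in(0,1)$ and $s_0>1$. Choose $b\in\mathscr B$ within $s_0^{-2}$ of the supremum of $S+\delta S_0$, and let $X$ be its sample. Then
$$S(b)\ge S(b^0)-C\delta-s_0^{-2}.\tag{12}$$

Take independent standard Brownian motions $N_f$, with one coordinate for each letter at $f$. Define
$$\xi_f(s)=s\,b_f+N_f(s),\qquad\hat b=\mathbb E[b\mid U,\xi(s)],\qquad r=b-\hat b .$$
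Conditioning on the paths up to time $s$ gives the same $\hat b$, because Brownian bridges are independent of their endpoints. Hence $m(s)=\sum_f\mathbb E|r_f|^2$ is nonincreasing. Fix $s\in(s_0,2s_0)$ at which $m$ is differentiable, and write $\xi=\xi(s)$.

**Step 2: The loss from smoothing.** We claim that
$$S(\hat b)\ge S(b)-Cs^{-3/2}.\tag{13}$$
Since $-s\,r_f=N_f(s)-\mathbb E[N_f(s)\mid U,\xi]$, we have $\mathbb E|r_v|^3\le Cs^{-3/2}$ at every site. Put $\|u\|_v^2=\sum_xu(x)^2/\hat b_v(x)$. Taylor expansion gives
$$S(\hat b)-S(b)\ge\tfrac12\sum\nolimits_v^\pm\mathbb E\|r_v\|_v^2-Cs^{-3/2}.$$
It remains to show that the signed sum is nonnegative.

Let $\Gamma_{fw}=\mathbb E[r_fr_w^{\mathsf T}\mid U,\xi]$. For a finite set $K$ of nodes, estimate $b_f$ at time $s+\varepsilon$ by
$$\hat b_f+\sum_{w\in K}\Gamma_{fw}\big(\xi_w(s+\varepsilon)-\xi_w(s)-\varepsilon\hat b_w\big).$$
The mean squared error is $\mathbb E|r_f|^2-\varepsilon\sum_{w\in K}\mathbb E\|\Gamma_{fw}\|_{\mathrm{HS}}^2+O(\varepsilon^2)$, where HS denotes the Hilbert–Schmidt norm. Letting $\varepsilon\downarrow0$ and then enlarging $K$, we obtain
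$$\sum_{f\in\mathcal F}\sum_{w}\mathbb E\|\Gamma_{fw}\|^2_{\mathrm{HS}}\le-m'(s)<\infty .\tag{14}$$

Let $A$ be a uniformly bounded, finite-range, equivariant, $(U,\xi)$-measurable operator on square-summable families $(u_f)$. Put
$$\tau(A)=\sum_{f\in\mathcal F}\mathbb E\langle r_f,(Ar)_f\rangle.$$
By (14) and the Cauchy–Schwarz inequality, $\tau$ is continuous in the essential supremum of the operator norm. For symmetric $A$, mass transport gives $\tau(A^2)=\sum_f\mathbb E|(Ar)_f|^2\ge0$. Approximating the square root by polynomials now shows that $\tau(A)\ge0$ whenever $A$ is positive semidefinite.

Orient the base edges, and write $u_{f,e}$ for the marginal of $u_f$ on $e$. For $\varepsilon>0$, consider the following quadratic form, with sums over $\mathbb T$:
$$(1+\varepsilon)\sum_f\|u_f\|_f^2+\sum_{e=(f,f')}\Big((1+\varepsilon^{-1})\|u_{f,e}-u_{f',e}\|_e^2-\|u_{f,e}\|_e^2\Big).$$
This form is positive semidefinite. To see this, root $\mathbb T$ at a node and assign to each edge its endpoint $w$ farther from the root. Distinct edges receive distinct nodes. Since $\|u_{w,e}\|_e\le\|u_w\|_w$ by the Cauchy–Schwarz inequality,
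$$\|u_{f,e}\|_e^2\le(1+\varepsilon)\|u_w\|_w^2+(1+\varepsilon^{-1})\|u_{f,e}-u_{f',e}\|_e^2 .$$
Apply $\tau$ to the operator of this form. As $r_{f,e}=r_{f',e}=r_e$, we get $(1+\varepsilon)\sum_f\mathbb E\|r_f\|_f^2\ge\sum_e\mathbb E\|r_e\|^2_e$. Letting $\varepsilon\downarrow0$ proves (13).

**Step 3: Prediction from the past.** Put $\check b=\mathbb E[b\mid\Pi(\xi|U)]$, which belongs to $\mathscr B$. Item 2 of Lemma 8, with $V=X$, gives $S(\check b)\ge S(\hat b)$. By (13) and the choice of $b$,
$$S_0(\check b)-S_0(b)\le C\delta^{-1}s^{-3/2}.$$
Pinsker's inequality then gives $\sum_f\mathbb E|b_f-\check b_f|^2\le C\delta^{-1}s^{-3/2}$. Note that $\check b_f$ is measurable with respect to $(\xi_{<f},U,\Delta)$.

Let $\eta_f$ be the cell containing $\xi_f$ in a finite partition into boxes of positive volume. By martingale convergence, a sufficiently fine partition satisfies
$$\sum\nolimits_v^\pm H(X_v\mid U,\eta)\ge S(b)-Cs^{-3/2},\tag{15}$$
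$$\sum_f\mathbb E\big|b_f-\mathbb E[b_f\mid\eta_{<f},U,\Delta]\big|^2\le C\delta^{-1}s^{-3/2}.$$
The relative entropy between the laws of $\xi_f$ for two inputs $p$ and $p'$ is $\frac s2|p-p'|^2$, and quantization cannot increase it. Given $b_f$, the label $\eta_f$ is independent of $(\eta_{<f},U,\Delta)$. Therefore
$$h(\eta|U)-\sum_fH(\eta_f|b_f)=\sum_fI(\eta_f;b_f\mid\eta_{<f},U,\Delta)\le C\delta^{-1}s^{-1/2}.\tag{16}$$

**Step 4: Counting.** We claim that, for every $R\ge1$,
$$\rho+\sum_fH(\eta_f|b_f)\le\mathsf B_R(U,\eta).\tag{17}$$
Approximate $b_f$ in mean by a continuous PMF-valued function $b'_f$ of the values of $U$, $T$, and the i.i.d. variables in a finite ball. Consistency of $b'$ is not needed. The covers have few short cycles. By the law of large numbers, we can therefore fix values of the i.i.d. variables on each member of $\mathcal A_M$ so that the joint empirical laws still converge to the intended law. Evaluate $b'$ on the cover, and draw the labels $\eta$ independently through the quantized Gaussian channel with inputs $b'$.

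The transition probabilities of this channel are positive and continuous. Given $\varepsilon>0$, take $b'$ close enough to $b$ and $M$ large. With probability at least $1/2$, both of the following hold:

- the empirical laws of $(u,\eta)^R_v$ are within $\varepsilon$ of those on the tree;
- the drawn labeling has probability at most $\exp\big(-M(\sum_fH(\eta_f|b_f)-\varepsilon)\big)$.

Each member of $\mathcal A_M$ thus has at least $\frac12\exp\big(M(\sum_fH(\eta_f|b_f)-\varepsilon)\big)$ labelings with the first property. Bounding the total number of these labeled covers by (1), and letting $\varepsilon\downarrow0$, proves (17).

Finally, the chain rule gives
$$\mathsf B_R(U,\eta)=\sum\nolimits_v^\pm\Big(H(X_v,U_v^R)+H(\eta_v^R\mid X_v,U_v^R)-H(X_v\mid U_v^R,\eta_v^R)\Big).$$
Bound the first signed sum by Lemma 6 and the second by Lemma 8, and let $R\to\infty$. With (15), this yields
$$\mathsf B_\infty(U,\eta)\le\mathsf B_0(X,U)+h(\eta|U)-S(b)+Cs^{-3/2}.$$
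Combining this with (12), (16), and (17), we obtain
$$\rho+S(b^0)\le\mathsf B_0(X,U)+C\delta+C\delta^{-1}s_0^{-1/2}.$$
Letting $s_0\to\infty$ and then $\delta\downarrow0$ proves (11). ∎

## Appendix D: Proof of Lemma 16

We use a standard expansion property. By a union bound, the probability that some $m$ nodes of a uniform cover span at least $1.05m$ edges is at most $(C(m/M)^{0.05})^m$. For small $\alpha'>0$, these terms sum to $o(1)$ over $1\le m\le\alpha'M$. Apply this to a set of bits together with its neighboring checks. Since $l/1.05-1\ge0.6l$, there is $\alpha>0$ such that w.h.p. every set $K$ of at most $\alpha n$ bits has at least $0.6l|K|$ neighbors.

Translate by $X$, so that the transmitted word is zero. Let $\omega_e=\omega_i$ for the edges at bit $i$, and put $J=\sum_i\omega_i\log(1/\omega_i)$. At a check $a$, Gibbs' inequality with square-root weights, as in the dual formulation of [2], [3], gives
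$$H(\beta_a)\le\frac12\sum_{e\in\partial a}\omega_e\log\frac1{\omega_e}+\log\sum_{x\text{ even}}\ \prod_{e:x_e=1}\sqrt{\omega_e}.$$
Every nonzero even word has at least two ones, so the last logarithm is at most $2^k\sum_{e\in\partial a}\omega_e$. Bit $i$ and its edges contribute $-(l-1)H(\beta_i)\le-(l-1)\omega_i\log(1/\omega_i)$ to the Bethe entropy. The likelihood ratio in favor of the wrong bit is bounded, because the received symbol has positive probability under the transmitted bit. As $l\ge3$,
$$F_{\mathrm B}(\beta)-F_{\mathrm B}(\delta_X)\ge\tfrac12J-C'\Omega\tag{18}$$
for a constant $C'=C'(l,k,W)$.

Fix $\tau\in(0,1/6)$ and suppose that $\Omega\le\alpha\tau^2n$. For $t\ge\tau^2$, the set $\{i:\omega_i>t\}$ has at most $\alpha n$ elements. Integrating the expansion inequality over these $t$ gives
$$0.6\,l\sum_i(\omega_i-\tau^2)_+\le\sum_a\max_{e\in\partial a}\omega_e\le\frac l2\,\Omega.$$
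The last inequality holds because each coordinate of an even word is at most the sum of the others. Thus $\sum_i\min(\omega_i,\tau^2)\ge\Omega/6$. On the other hand, distinguishing $\omega\ge\tau$ from $\omega<\tau$ shows that
$$\min(\omega,\tau^2)\le\tau\omega+\frac{\omega\log(1/\omega)}{\log(1/\tau)}.$$
Hence $J\ge(1/6-\tau)\log(1/\tau)\,\Omega$. For small enough $\tau$, the right side of (18) is positive whenever $\Omega>0$. Take $\gamma=\alpha\tau^2$. ∎

## Appendix E: Proof of Item 2 of Theorem 19

Consider a limit and the field $\check b$ of Proposition 12, which is a function of $(X,Y)$. Approximate $\check b_f$ in mean by a PMF on $\mathcal X_f$ that depends only on $(X,Y)_f^R$. Evaluating this function on the covers gives node PMFs $b_w$.

For large $R$ and then large $M$, the two marginals $b_{w,e}$ and $b_{w',e}$ on an edge $e=(w,w')$ are arbitrarily close on average. Also, $-F_{\mathrm B}/M$, evaluated with either marginal on each edge, is arbitrarily close to $z$. It remains to restore exact consistency.

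Let $\pi$, $c$, and $\mathcal F_0$ be as in Definition 4, and fix a small $\kappa>0$. Call an edge *bad* if its two marginals differ by more than $c\kappa/4$ in the supremum norm. Let $d(w)$ be the distance from $w$ to the nearest endpoint of a bad edge, and put
$$\kappa_w=\max\{\kappa,(1+c/4)^{-d(w)}\},\qquad m_{w,e}=(1-\kappa_w)b_{w,e}+\kappa_w\pi_e.$$
On a bad edge, both $m_{w,e}$ and $m_{w',e}$ equal $\pi_e$. On any other edge, they differ by at most
$$c\kappa/4+|\kappa_w-\kappa_{w'}|\le\tfrac c2\min(\kappa_w,\kappa_{w'}).$$

On each edge, let $m_e$ be the value at the endpoint that does not lie over $\mathcal F_0$, if there is one, and either value otherwise. At each node $w$, flexibility provides a PMF $\nu_w$ on $\mathcal X_w$ with marginals $\pi_e+(m_e-m_{w,e})/\kappa_w$. At nodes not over $\mathcal F_0$, we take $\nu_w=\pi_w$. The PMFs $(1-\kappa_w)b_w+\kappa_w\nu_w$ and $m_e$ form a belief.

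The degrees are bounded, and the proportion of bad edges can be made arbitrarily small. We may thus assume that the average of $\kappa_w$ is at most $2\kappa$. Since the channels are positive, uniform continuity shows that the change in $F_{\mathrm B}/M$ tends to zero with $\kappa$. Therefore $\liminf\frac1M\log Z_{\mathrm B}\ge z$ in every limit. ∎

## Appendix F: Proof of Lemma 20

In this appendix, $W_f$ denotes the channel before erasure, and sums over $f$ run over $\mathcal I$. Let $\iota_f(p)$ be the mutual information of $W_f$ with input PMF $p$. It is strictly concave in $p$, because the rows of $W_f$ are linearly independent.

For $(X,Y)\sim\mathsf P$, define
$$\mu_f(X)=\lim_{t\to-\infty}\Pr\big(X_f=\cdot\mid X_{D_t},(Y_w)_{w\ne f}\big),\qquad j=\sum_f\mathbb E\,\iota_f(\mu_f(X)).$$
As after Definition 7, the limit does not depend on $\Delta$. Given $\mu_f(X)$, the variable $X_f$ has PMF $\mu_f(X)$. Given $X_f$, the output $Y_f$ is independent of $\mu_f(X)$. The PMF of $X_f$ given $\Pi(X|Y)$ is the Bayes update of $\mu_f(X)$ by $Y_f$. In particular, it equals $\mu_f(X)$ when $Y_f$ is erased.

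**Step 1: Removing observations.** Let $(X^1,X^2)$ be tight, and put $O_f=(X^1,X^2,(Y_w)_{w\ne f})$. Define two laws of a pair $(O_f,V)$:

- under $Q_f^1$, condition on $Y_f$ not being erased, and put $V=Y_f$;
- under $Q_f^0$, condition on $Y_f$ being erased, and draw $V$ afresh from $W_f(\cdot|X_f^1)$.

We claim that all bounded measurable functions $\psi_f$ satisfy
$$\sum_f\Big(\mathbb E_{Q_f^1}\psi_f+1-\mathbb E_{Q_f^0}e^{\psi_f}\Big)\le\mathsf h'(\theta).\tag{19}$$
By approximation, we may assume that each $\psi_f$ depends on finitely many sites. Obtain $Y'$ by erasing each remaining observation over $\mathcal I$ with probability $\varepsilon/(1-\theta)$. Let $O'_f$ be $O_f$ with $Y'$ in place of $Y$.

The term for $f$ in Lemma 15 is a relative entropy $D(P\|Q)$. Here $P$ is the law of $(O'_f,Y'_f,Y_f)$, and $Q$ is obtained by resampling $Y_f$ given $(X^1_f,Y'_f)$. Use the bound $D(P\|Q)\ge\mathbb E_P\Psi+1-\mathbb E_Qe^\Psi$ with
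$$\Psi=\psi_f(O'_f,Y_f)\,\mathbf 1\{Y'_f\text{ is erased and }Y_f\text{ is not}\}.$$
The event in the indicator has probability $\varepsilon$ under both laws. The bound therefore equals $\varepsilon$ times the summand in (19), up to $O(\varepsilon^2)$. Lemma 15 gives (19) as $\varepsilon\downarrow0$.

**Step 2: The bound $j\le\mathsf h'(\theta)$.** In any limit, take $X^1=X$, and let $X^2$ be a sample of the field $\check b$ of Proposition 12. This pair is tight by Proposition 14. With $\mu=\mu_f(X)$, use the test function
$$\psi_f=\log\frac{W_f(V|X_f^2)}{\sum_x\mu(x)W_f(V|x)}.\tag{20}$$
Under $Q_f^0$, the variable $X^2_f$ has PMF $\mu$ given $(\mu,V)$, so $\mathbb Ee^{\psi_f}=1$. Under $Q_f^1$, the triples $(\mu,X_f^2,V)$ and $(\mu,X_f,V)$ have the same law, so $\mathbb E\psi_f=\mathbb E\iota_f(\mu)$. Thus (19) gives $j\le\mathsf h'(\theta)$.

**Step 3: Adding observations.** Now let $(X^1,X^2)$ be any tight pair. Put
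$$\Pi=\Pi(X^2\mid X^1,Y),\qquad\nu_f=\Pr(X_f^2=\cdot\mid\Pi),\qquad\mu_f=\mu_f(X^2).$$
By (3), (2), and tightness, for all $R$,
$$\sum\nolimits_v^\pm H\big((X^2)_v^R\mid\Pi\big)\ge h(X^2\mid X^1,Y)\ge\mathsf h(\theta).$$

Obtain $Y^+$ by replacing each erasure, with probability $\varepsilon/\theta$, by a fresh output of $W_f$ on input $X_f^2$. Then $(X^2,Y^+)$ has the law $\mathsf P$ for the erasure rate $\theta-\varepsilon$. At each site,
$$H\big((X^2)^R_v\mid(Y^+)_v^R,\Pi\big)=H\big((X^2)_v^R\mid\Pi\big)+H\big((Y^+)_v^R\mid(X^2)^R_v,\Pi\big)-H\big((Y^+)_v^R\mid\Pi\big).$$
Take signed sums. By item 1 of Lemma 8, the left side has limit superior at most $\mathsf h(\theta-\varepsilon)$ as $R\to\infty$. By the same item, the signed sum of the last entropy is at most $\sum_fH(Y_f^+|\Pi)$. The middle entropy on the right has signed sum $\sum_fH(Y^+_f\mid X_f^2,\Pi)$. Therefore
$$\mathsf h(\theta-\varepsilon)\ge\mathsf h(\theta)-\varepsilon\sum_f\mathbb E\big[\iota_f(\nu_f)\mid Y_f\text{ erased}\big].$$

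When $Y_f$ is erased, $\mathbb E[\nu_f\mid\Pi(X^2|Y)]=\mu_f$. This event is independent of $\mu_f$. Jensen's inequality and Step 2 thus give
$$\mathsf h'(\theta)\le\sum_f\mathbb E\big[\iota_f(\nu_f)\mid Y_f\text{ erased}\big]\le j\le\mathsf h'(\theta).$$
Hence $j=\mathsf h'(\theta)$. By strict concavity, $\nu_f=\mu_f$ whenever $Y_f$ is erased. In particular, under $Q_f^0$, the variable $X_f^2$ has PMF $\mu_f$ given $(\mu_f,X_f^1)$.

**Step 4: The joint law.** Use (20) with $\mu=\mu_f(X^2)$. By Step 3, the left side of (19) equals $j=\mathsf h'(\theta)$, so these test functions are maximizers. Taking first variations gives
$$dQ_f^1=e^{\psi_f}\,dQ_f^0.\tag{21}$$
The pair $(\mu_f,X_f^2)$ has the same law under $Q_f^0$ and $Q_f^1$. Under $Q_f^1$, the conditional PMF of $V$ given this pair is $W_f(\cdot|X_f^2)$. Comparing with (21) yields
$$\mathbb E_{Q_f^0}\big[W_f(\cdot|X^1_f)\mid\mu_f,X_f^2\big]=\sum_x\mu_f(x)W_f(\cdot|x).$$
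The rows of $W_f$ are linearly independent. Hence, under $Q_f^0$ and given $\mu_f$, the variables $X_f^1$ and $X_f^2$ are independent with common PMF $\mu_f$. Equation (21) then determines their joint law under $Q_f^1$ as well. The law of $\mu_f$ depends only on $\mathsf P$, so the law of $(X_f^1,X_f^2)$ is the same for all tight pairs. ∎
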